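# SKEW FACES AND THE SIZE OF LINEAR PROGRAMMING MOSAICS IN SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Pickl and Weber approximate the feasible set of a semi-infinite problem by a *mosaic*, that is, a finite union of polytopes in the space of the original variables. We ask how many linear inequalities a mosaic of accuracy $\varepsilon$ needs. For every $q\ge160$ we construct a smooth linear semi-infinite problem, with a $q$-dimensional index set and $O(q\log q)$ variables, for which the least number is $\varepsilon^{-q/2+o(1)}$. A single discretized problem already attains this exponent. The lower bound is caused by flat faces of the feasible set which lie skew to each other. For large $q$, an arbitrarily small quadratic perturbation that bends these faces lowers the exponent to $O(q\log\log q/\log q)$.

## 1. Introduction

Infinitely many inequality constraints occur whenever a requirement has to hold for all values of a continuous parameter. Familiar sources are (see [7]):

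— *Chebychev approximation*;

— *trajectory planning for robots*;

— *bounds on eigenvalues*.

Omitting equality constraints, we write such a problem as

$$\mathcal P_{\mathcal{SI}}\quad\left\{\begin{array}{l}\text{Minimize } f(x)\text{ on } M,\text{ where}\\ M:=\{x\in\overline{\mathcal U^0}\mid g(x,y)\ge0\ \ (y\in Y(x))\}.\end{array}\right.$$

Here $\mathcal U^0\subset\mathbb R^n$ is the interior of a convex polytope, and $Y(x)\subset\mathbb R^q$ is compact. We denote the Euclidean norm by $\|\cdot\|$, the volume by $|\cdot|$ and the cardinality by $\#$.

Pickl and Weber [10] cover $\overline{\mathcal U^0}$ and the index sets by small cubes and linearize the data. They obtain mosaics of linear problems, and they prove that a subsequence of the minimizers converges to a solution. Their Assumptions A–D require bounded index sets, LICQ for these sets, convex functions in the inequalities defining them, and EMFCQ for $M$. With cubes of side $\sqrt\varepsilon$, a $q$-dimensional index set gives each linear problem about $\varepsilon^{-q/2}$ constraints. We study whether a better choice of the polytopes, or higher differentiability of the data, can avoid this expense.

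For *one* polytope the question is classical. Every convex body can be approximated with $O(\varepsilon^{-(n-1)/2})$ facets [5], and this order is necessary for the ball (for refinements see [8]). Discretization errors in semi-infinite optimization are estimated in [12]. Subdivisions into cells with local polytopes are studied in [2], where a lower bound is proved for one particular algorithm.

These results do not settle the question for arbitrary unions, which can be far smaller than any single polytope (Subsection 2.5). Nor does a count of possible data help, since we want a bound for one explicit smooth problem. For such a problem we shall determine the exact exponent. It is $q/2$, which in our example is of order $n/\log n$.

**DEFINITION 1.1.** *A* **mosaic** *is a finite family of polytopes in $\mathbb R^n$, called* **tiles**, *each given by linear inequalities. Its* **size** *is the sum of the numbers of these inequalities. It is* **$\varepsilon$-accurate** *for $M$ if the union of the tiles lies within distance $\varepsilon$ of $M$ and contains every point whose $\varepsilon$-ball lies in $M$.*

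For convex bodies, this is a quantitative form of the requirement in [10] that both the sets and their boundaries be close. Tiles may overlap, and their inequalities need not come from $g$. Auxiliary variables, as used in [4], are not admitted.

Our lower bounds concern the following problems.

**ASSUMPTION E (Linearity):** *The set $Y(x)=Y$ does not depend on $x$, and $g(x,y)=a(y)^Tx+b(y)$ with $C^2$-functions $a,b$.*

**ASSUMPTION F:** *Some $\bar x\in M\cap\mathcal U^0$ has exactly one active index $\bar y$. It lies in the interior of $Y$, and the following conditions hold.*

*(i) (Nondegeneracy): $D^2_{yy}g(\bar x,\bar y)$ is positive definite.*

*(ii) (Skewness): For all $\xi,\eta\in\mathbb R^q\setminus\{0\}$, the $q+2$ vectors*
$$a(\bar y),\quad \partial_1a(\bar y),\ \dots,\ \partial_qa(\bar y),\quad D^2a(\bar y)[\xi,\eta]$$
*are linearly independent.*

Near $\bar x$, the boundary of $M$ then consists of flat faces of dimension $n-q-1$, one for each index. By (ii), these faces turn as the index moves. The condition is related to the totally skew embeddings of [6].

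For $n\ge3q$, condition (ii) holds on an open dense set of $2$-jets of $a$. Indeed, if the first $q+1$ vectors are independent, failure for a given pair of directions imposes $n-q-1\ge2q-1$ linear conditions on $D^2a(\bar y)$, whereas the pairs of directions depend on $2q-2$ parameters.

**EXAMPLE 1.2.** Let $q\ge2$ and $x=(p,z,t)\in\mathbb R^q\times\mathbb R^{2q-1}\times\mathbb R$. We regard $\xi,\eta\in\mathbb R^q$ as coefficient vectors of polynomials and write $\xi*\eta$ for the coefficient vector of their product. Put $Y=[-2q,2q]^q$ and
$$g(x,y)=t-2p^Ty+\|y\|^2+z^T(y*y).\tag{1.1}$$
Let $\overline{\mathcal U^0}$ be the box $\|p\|_\infty\le1$, $\|z\|_\infty\le1/(2q)$, $|t|\le3q$.

On this box, the matrix $A(z)=I+(z_{i+j-1})_{i,j}$ has its eigenvalues in $[\frac12,\frac32]$. Hence $g(x,\cdot)$ attains its minimum at $A(z)^{-1}p$, in the interior of $Y$. The feasible set is
$$M_q=\{x\in\overline{\mathcal U^0}\mid t\ge\varphi(p,z)\},\qquad\varphi(p,z)=p^TA(z)^{-1}p\le2q.$$
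Assumption F holds at $\bar x=0$, $\bar y=0$, because a product of nonzero polynomials is nonzero.

The Cartesian power $M_q^m$ is again a feasible set with a $q$-dimensional index set. To see this, place $m$ disjoint copies of $Y$ along the $y_1$-axis. On the $i$-th copy use (1.1), shifted accordingly, in the $i$-th block of variables, and extend the coefficients smoothly. The new index set is a box from which $m-1$ slabs are removed by convex quadratic inequalities. Assumptions A–D of [10] are satisfied; increasing all the variables $t$ gives an EMF-vector.

We shall use two facts on convex bodies. Their constants depend only on the dimension.

**(K1)** (John [9].) Every convex body $A\subset\mathbb R^d$ satisfies $o+E\subset A\subset o+dE$ for some point $o$ and some ellipsoid $E$ centred at $0$. Consequently, a convex body $B\supset A$ is covered by $C|B|/|A|$ translates of $A$: take a maximal packing by translates of $\frac12E$ with centres in $B$.

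**(K2)** (Rogers and Shephard [11].) Let $A'$ be a coordinate projection of a convex body $A$, and let $\psi^*$ be the largest volume of a fibre. Then $c|A'|\psi^*\le|A|\le|A'|\psi^*$.

In the sequel, $c$ and $C$ are positive constants whose values may change. They may depend on the problem and on the dimensions and other fixed integers involved. They never depend on the accuracy or on the tiles. The accuracy $\varepsilon$ is always sufficiently small.

## 2. The counting procedure and its geometrical background

On a tile contained in $M$, every constraint $g(\cdot,y)$ is a nonnegative combination of the tile's inequalities. If these are few, each term is typically almost active at two distant indices. Skewness implies that only few functions have this property. We use this to pass the property on to sums of two terms, then of four terms, and so on. Finally it reaches $g(\cdot,y)$ itself, which cannot have it.

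Assumptions E and F are in force in Subsections 2.1–2.4.

### 2.1. Part 1.a: Caps of the feasible set

Choose a linear map $\pi:\mathbb R^n\to\mathbb R^{n-q-1}$ such that the affine map
$$\Psi_y(x):=\big(g(x,y),\,D_yg(x,y),\,\pi(x-\bar x)\big)$$
is invertible for $y=\bar y$. It is then uniformly invertible for $y$ near $\bar y$. Let $\Pi_y$ be $\Psi_y$ without its first coordinate.

**LEMMA 2.1.** *There are a closed cube $W\subset\mathcal U^0$ around $\bar x$ and a ball $V_0$ of diameter at most $1$ around $\bar y$ with the following properties. Put $K:=M\cap W$ and*
$$B_y(R):=\{x\in K\mid g(x,y)\le R^2\}.$$
*Then, for $y,y'\in V_0$, $R>0$ and small $\delta>0$:*

*(i) $B_{y'}(R)\subset B_y(CR+C\|y-y'\|)$. If $B_y(R)$ meets $B_{y'}(R)$, then $\|y-y'\|\le CR$.*

*(ii) $c\delta^{q+2}\le|B_y(\delta)|\le C\delta^{q+2}$ and $|\Pi_yB_y(R)|\le CR^q$.*

*(iii) $|\Pi_y(B_y(\delta)+B_{y'}(\delta))|\ge c\|y-y'\|^q$.*

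**Proof:** Choose an open ball $V\subset Y$ around $\bar y$, and then $W$, so small that three conditions hold: $D^2_{yy}g$ is uniformly positive definite on $W\times V$; $g>0$ on $W\times(Y\setminus V)$; and $g(x,\cdot)$ has a critical point $y(x)\in V$ for each $x\in W$. The ball $V_0\subset V$ will be taken sufficiently small.

For $x\in K$ and $y\in V$, Taylor's formula shows that $g(x,y)$ lies between two positive multiples of $g(x,y(x))+\|y-y(x)\|^2$. It also gives $\|D_yg(x,y)\|^2\le Cg(x,y)$. This proves (i) and the upper bounds in (ii).

Conversely, let $\Psi_y(x)=(t,p,z)$, where $t,p$ are small and $z$ lies in a small fixed ball $Z$ around $0$. Then $x\in W$ and $g(x,\cdot)\ge t-C\|p\|^2$ on $V$. Thus $x\in B_y(\delta)$ whenever $C\|p\|^2\le t\le\delta^2$. This gives the lower bound in (ii). It also shows that $B_y(\delta)$ contains the flat piece $F_y:=\Psi_y^{-1}(\{0\}\times\{0\}\times Z)$.

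Let $y\ne y'$. We have $\Pi_yF_y=\{0\}\times Z$ and $\Pi_yF_{y'}=\{(U(z),z)\mid z\in Z\}$ with an affine map $U$. On $F_{y'}$, this map is given by $D_yg(x,y)-D_yg(x,y')$. Its component along a unit vector $\xi$ has the $x$-gradient
$$(Da(y)-Da(y'))\xi=\|y-y'\|\big(D^2a(\bar y)[\xi,\eta]+e\big),\qquad\eta=\frac{y-y'}{\|y-y'\|},$$
where $e$ tends uniformly to $0$ as $V_0$ shrinks.

The directions of $F_{y'}$ form the orthogonal complement of $a(y'),\partial_1a(y'),\dots,\partial_qa(y')$. By skewness and compactness, the above gradient has a component of length at least $c\|y-y'\|$ in this complement. Hence all $q$ singular values of the linear part of $U$ are at least $c\|y-y'\|$. By Fubini's theorem, the volume in (iii) is at least $|Z|\,|U(Z)|\ge c\|y-y'\|^q$. ∎

From now on we write
$$B_y:=B_y(\delta),\qquad\Sigma:=\bigcup_{y\in V_0\cap\delta\mathbb Z^q}B_y,\qquad\nu(A):=\frac{|A\cap\Sigma|}{\delta^2},\qquad\ell:=\log\frac1\delta.$$
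By (i), each point lies in a bounded number of these caps. Hence (ii) gives $c\le\nu(\Sigma)\le C$.

### 2.2. Part 1.b: Affine functions with large caps

The next lemma is a variant of the cap counting in [1, 3]. Distances between functions refer to the maximum norm on $\Omega$.

**LEMMA 2.2.** *Let $\Omega\subset\mathbb R^d$ be a convex body, $0<\beta\le1$ and $0<\omega\le8$. Let $\mathcal W$ be a set of affine functions with mutual distances at least $\omega/32$, each satisfying*
$$w\ge0\text{ on }\Omega,\qquad\max_\Omega w=1,\qquad|\{x\in\Omega\mid w(x)\le\omega\}|\ge\beta\omega|\Omega|.$$
*Then $\#\mathcal W\le C\beta^{-2}$, where $C$ depends only on $d$.*

**Proof:** By (K1) we may assume that $\Omega$ lies between the balls of radii $1$ and $d$ around $0$. Then $w(0)\ge1/(d+1)$, so $w\ge s/(d+1)$ on $(1-s)\Omega$ for $0\le s\le1$. Consequently, all the caps $\{w\le\omega\}$ lie in one boundary layer of volume at most $C\omega$.

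Each cap contains an ellipsoid $o_w+2E_w$ with $|E_w|\ge c\beta\omega$. We claim that a point $x$ lies in at most $C/\beta$ of the sets $o_w+E_w$.

Fix one such set containing $x$, and denote its ellipsoid by $E$. Then $x+E\subset\Omega$. If $w\in\mathcal W$, $w(x)\le\omega$ and $1\le\lambda\le2$, the symmetry of $E$ gives $0\le\lambda w\le4\omega$ on $x+E$. So the slope of $\lambda w$ along a semi-axis of length $e_i\le d$ is at most $C\omega/e_i$ in absolute value. Dividing the ranges of the value at $x$ and of these slopes into intervals of length $c\omega$, we see that at most $C/|E|\le C/(\beta\omega)$ such functions have mutual distances at least $\omega/32$.

Now let $\lambda$ run through $[1,2]$ in steps of $\omega$. Each $w$ gives at least $1/\omega$ functions. All the functions obtained are separated as required, since $\max_\Omega\lambda w=\lambda$. This proves the claim.

Integration over the boundary layer gives $\#\mathcal W\cdot c\beta\omega\le C\omega/\beta$. ∎

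### 2.3. Part 2: Inequalities shared by distant indices

To prepare for Cartesian powers, we admit $n'\ge0$ further coordinates. Let $P\subset K\times\mathbb R^{n'}$ be a full-dimensional polytope given by at most $L$ inequalities. A prime on a set denotes its projection to $\mathbb R^n$. Let $\psi(x)$ be the volume of the fibre of $P$ over $x$, and put $\psi^*:=\max\psi$. For $n'=0$, $\psi$ is the indicator function of $P$.

We suppose that, for some $0<\varrho\le1$,
$$\nu(G)\ge\varrho,\qquad\text{where }G:=\{x\in\Sigma\mid\psi(x)\ge\varrho\psi^*\}.\tag{2.1}$$
No constant will depend on $\varrho$.

Let $\mathcal Y$ consist of those $y\in V_0\cap\delta\mathbb Z^q$ for which $|G\cap B_y|\ge c\varrho\delta^{q+2}$. If $c$ is small, the remaining caps cover at most half of $G$. Thus
$$\#\mathcal Y\ge c\varrho\delta^{-q}.\tag{2.2}$$
For $y\in\mathcal Y$ put $\Omega_y:=P\cap(B_y\times\mathbb R^{n'})$. This set has a fibre of volume at least $\varrho\psi^*$, and $|\Omega_y'|\ge c\varrho|B_y|$.

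**DEFINITION 2.3.** *An affine function $w$ is* **$R$-shared at** *$y\in\mathcal Y$ if $0\le w\le g(\cdot,y)$ on $P$, and if there is a* **partner** *$y'\in\mathcal Y$ with $\|y-y'\|\ge R$ and $w\le3\delta^2$ on $\Omega_{y'}$.*

**LEMMA 2.4.** *Let $Q\subset\mathbb R^q$ be a cube of side $R\in[\delta,1]$, and put $\Omega_Q:=\bigcup_{y\in Q\cap\mathcal Y}\Omega_y$. The functions which are $R$-shared at some point of $Q\cap\mathcal Y$ can be divided into at most*
$$C\varrho^{-6}(R/\delta)^2\ell^2$$
*classes, such that two functions of one class differ by at most $\delta^2$ on $\Omega_Q$.*

**Proof:** For each function $w$ fix a point $y$ and a partner $y'$. At the cost of a factor $C\ell$, we may assume that $r\le\|y-y'\|<2r$ for one fixed $r\in[R,1]$. Choose $y_0\in Q\cap\mathcal Y$ and put
$$\Omega:=P\cap\big(B_{y_0}(Cr)\times\mathbb R^{n'}\big).$$
By Lemma 2.1(i), for suitable $C$ this set contains $\Omega_Q$ and all the sets $\Omega_{y'}$ concerned.

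Let $\mu:=\max_\Omega w\le C$. The functions with $\mu\le\delta^2$ form one class. For the others put $\theta:=\delta^2/\mu$ and
$$F:=(1-\theta)\operatorname{co}(\Omega_y\cup\Omega_{y'})+\theta\Omega,$$
where $\operatorname{co}$ denotes the convex hull. Then $F\subset\Omega$ and $w\le4\delta^2$ on $F$. Moreover, $F$ contains $\Omega_y$, $\Omega_{y'}$ and a translate of $\theta\Omega$.

We estimate $|F|$. By (K1), $B_y+B_{y'}$ is covered by $C\varrho^{-2}$ translates of $\Omega_y'+\Omega_{y'}'\subset2F'$. So Lemma 2.1 gives
$$|\Pi_yF'|\ge c\varrho^2r^q,\qquad|\Pi_y\Omega'|\le Cr^q.$$
Along the fibres of $\Pi_y$, the longest chord of $F'$ is at least $\theta$ times that of $\Omega'$. By (K2), applied in the coordinates $\Psi_y$, we get $|F'|\ge c\varrho^2\theta|\Omega'|$. Next, $F$ has a fibre over $\mathbb R^n$ of volume at least $\varrho\psi^*$, while $|\Omega|\le|\Omega'|\psi^*$. A second application of (K2) yields
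$$|F|\ge c\varrho^3\theta|\Omega|.\tag{2.3}$$

Let $\omega$ be the power of $2$ with $4\theta\le\omega<8\theta$. There are at most $C\ell$ possible values, and we fix one. By (2.3), the functions $w/\mu$ satisfy the volume condition of Lemma 2.2 with $\beta=c\varrho^3$. A maximal $\omega/32$-separated subfamily therefore has at most $C\varrho^{-6}$ members $w_0$. Each $w$ differs on $\Omega$ by at most $\mu\omega/32<\delta^2/4$ from a multiple of some $w_0$.

Finally, $0\le w\le CR^2$ on $\Omega_Q$. In the maximum norm on $\Omega_Q$, the relevant multiples of a fixed $w_0$ thus lie on a segment of length $CR^2$. Cutting it into $C(R/\delta)^2$ pieces of length at most $\delta^2/2$ gives the classes. ∎

### 2.4. Part 3: Completion of the counting procedure

**PROPOSITION 2.5.** *Let $J$ be an integer with $2^J>n+n'$ and $8J\le q$. Then (2.1) implies*
$$L\ge c\,\varrho^{26J+1}\delta^{-q}\ell^{-8J}.$$

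**Proof:** By the affine Farkas lemma and Carathéodory's theorem for cones, we can write, for each $y\in\mathcal Y$,
$$g(\cdot,y)=w^y_1+\dots+w^y_{2^J}.$$
Here each term is a nonnegative multiple of one of the constraint functions of $P$, or of the constant $1$. Zero terms are allowed.

For $0\le j\le J$, divide the index range into consecutive *blocks* $I$ of length $2^j$, and put $w^y_I:=\sum_{i\in I}w^y_i$. All these sums satisfy $0\le w_I^y\le g(\cdot,y)$ on $P$.

Let $R_0:=(c_1\varrho/L)^{1/q}$, where $c_1$ is a small constant. If $R_0<\delta$, the assertion holds. Otherwise, let $N:=C\varrho^{-6}(R_0/\delta)^2\ell^2\ge1$ be the bound of Lemma 2.4 for $R=R_0$, and define
$$R_j^q:=c_1\varrho N^{-2}R_{j-1}^q\qquad(1\le j\le J).$$
We claim that $R_J\le C\delta$. To prove this, we may assume $R_J\ge\delta$. We treat the blocks in order of increasing length. For a block $I$ of length $2^j$, we discard the remaining points $y$ at which $w_I^y$ is not $R_j$-shared. Partners may always be taken from all of $\mathcal Y$.

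*Blocks of length $1$.* Group the points according to the function of which $w_i^y$ is a multiple. There are at most $L+1$ groups. Among the points discarded from one group, let $y$ have the smallest multiplier. Any other such point $y'$ satisfies $w_i^y\le w_i^{y'}\le\delta^2$ on $\Omega_{y'}$, and hence $\|y-y'\|<R_0$. So the number of discarded points is at most
$$CL(R_0/\delta)^q=Cc_1\varrho\delta^{-q}.$$

*Blocks of length $2^j$, $j\ge1$.* At each remaining point, the sums over both halves of the block are $R_{j-1}$-shared. Cover $V_0$ by $CR_{j-1}^{-q}$ cubes of side $R_{j-1}$. In each cube, Lemma 2.4 applied to both halves divides the remaining points into at most $N^2$ groups. Two points $y,y'$ of one group satisfy
$$w_I^y\le w_I^{y'}+2\delta^2\le3\delta^2\quad\text{on }\Omega_{y'}.$$
Hence, if $y$ is discarded, its whole group lies within distance $R_j$ of $y$. The number of discarded points is at most
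$$CR_{j-1}^{-q}N^2(R_j/\delta)^q=Cc_1\varrho\delta^{-q}.$$

There are fewer than $2^{J+1}$ blocks. By (2.2), some point $y$ survives if $c_1$ is small. At this point $g(\cdot,y)$ is $R_J$-shared, with a partner $y'$. Then $B_y(2\delta)$ meets $B_{y'}(2\delta)$, and Lemma 2.1(i) proves the claim.

Inserting the definitions, we obtain
$$(R_0/\delta)^q\le C(N^2/\varrho)^J\le C\varrho^{-13J}(R_0/\delta)^{4J}\ell^{4J}.$$
Since $4J\le q/2$ and $R_0\ge\delta$, it follows that $(R_0/\delta)^q\le C\varrho^{-26J}\ell^{8J}$. With $R_0^q=c_1\varrho/L$, this is the assertion. ∎

### 2.5. On curved constraints

Without flat faces, mosaics can exploit smoothness. The construction below splits a function into terms with few variables and lets each tile fix the differences between their values. Splitting into blocks appears in [4], and the enumeration of intermediate values is familiar from depth reduction for circuits [13].

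**PROPOSITION 2.6.** *Let $k\ge2$, and let $\chi$ be of class $C^{k+1}$ near a compact box $X\subset\mathbb R^d$, with positive definite Hessian. Let $t_0>\max_X\chi$ and $r:=\binom{k^2}{k}$. Then the set $\{(\xi,t)\mid\xi\in X,\ \chi(\xi)\le t\le t_0\}$ has an $\varepsilon$-accurate mosaic with at most $C\varepsilon^{-r}$ tiles, each given by at most $C\varepsilon^{-2d/k-k}$ inequalities.*

**Proof:** Put $\sigma:=\varepsilon^{1/(k+1)}$. For $\xi_0\in X$, let $\chi_0$ be the affine tangent function of $\chi$ at $\xi_0$. Choose affine coordinates $\eta$, centred at $\xi_0$, in which the quadratic Taylor term is $\|\eta\|^2$. Divide them into $k^2$ groups of at most $\lceil d/k^2\rceil$ coordinates.

There are $r$ sets $S$ of $k$ groups. Assign each Taylor term of degree $3,\dots,k$ to a set $S$ containing its variables. Let $\chi_S$ be $k\|\eta_S\|^2$ plus $r$ times the terms assigned to $S$. Then, uniformly in $\xi_0$,
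$$\chi=\chi_0+\frac1r\sum_S\chi_S+O(\varepsilon)\qquad\text{for }\|\xi-\xi_0\|\le2\sigma.$$

Each $\chi_S$ is convex on the relevant ball $\|\eta_S\|\le C\sigma$. Let $\hat\chi_S$ be the maximum of its tangent functions at a $\sqrt\varepsilon$-net of this ball. This maximum has at most $C\varepsilon^{-d/(2k)-k/2}$ affine pieces, and it differs from $\chi_S$ by $O(\varepsilon)$ on the ball. For $\tau\in\varepsilon\mathbb Z^r$ with $\sum_S\tau_S=0$ and $\|\tau\|\le C\sigma^2$, put
$$\Phi_{\xi_0,\tau}:=\chi_0+\max_S(\hat\chi_S-\tau_S).$$
These functions have three properties.

1. Within distance $2\sigma$ of $\xi_0$ we have $\Phi_{\xi_0,\tau}\ge\chi-C\varepsilon$, since a maximum is at least the mean.
2. At each point $\xi$ of that ball, some $\tau$ gives $\Phi_{\xi_0,\tau}(\xi)\le\chi(\xi)+C\varepsilon$. It is obtained by rounding the deviations of the $\chi_S(\xi)$ from their mean.
3. On $X$ we have $\Phi_{\xi_0,\tau}\le\chi_0+C\sigma\|\xi-\xi_0\|+C\sigma^2$. By strong convexity, this is at most $\chi$ beyond some distance $C_1\sigma$ from $\xi_0$.

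Divide a maximal $\sigma$-separated subset of $X$ into a bounded number of classes, each with mutual distances greater than $(C_1+1)\sigma$. Fix a class and a vector $\tau$. In the part of $X$ at distance at least $2\sigma$ from the class, take a $\kappa\sigma$-net. At each of its points, raise the tangent function of $\chi$ by $C\kappa^2\sigma^2$. For a small constant $\kappa$, the raised function is at least $\chi$ within distance $\kappa\sigma$, and at most $\chi$ at distances $\sigma$ and greater.

Let $\Phi$ be the maximum of these raised functions and of all $\Phi_{\xi_0,\tau}$ with $\xi_0$ in the class. Then $\Phi\ge\chi-C\varepsilon$ on $X$. For each $\xi\in X$, some class and some $\tau$ give $\Phi(\xi)\le\chi(\xi)+C\varepsilon$.

Thus the tiles $\{\xi\in X,\ \Phi(\xi)\le t\le t_0\}$ form a $C\varepsilon$-accurate mosaic. There are at most $C\varepsilon^{-r}$ of them, and each has at most $C\sigma^{-d}\varepsilon^{-d/(2k)-k/2}$ inequalities. Rescaling $\varepsilon$ completes the proof. ∎

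## 3. On the size of mosaics

### 3.1. The size theorem and its proof

We can now state the main result.

**THEOREM 3.1 (Theorem on Size).** *The following statements hold for all sufficiently small $\varepsilon>0$.*

*(a) Let Assumptions E and F hold, let $J:=\lceil\log_2(n+1)\rceil$, and suppose $q\ge8J$. If an $\varepsilon$-accurate mosaic for $M$ has $T$ tiles with at most $L$ inequalities each, then*
$$L\,T^{26J+1}\ge c\,\varepsilon^{-q/2}\big(\log\tfrac1\varepsilon\big)^{-8J}.$$

*(b) Let $q\ge160$. Let $J$ be the least positive integer with $2^J>3q(104J+4)$, and put $m:=104J+4$. The set $M_q^m$ of Example 1.2 has $3qm=O(q\log q)$ variables, and the least size $S(\varepsilon)$ of an $\varepsilon$-accurate mosaic for it satisfies*
$$c\,\varepsilon^{-q/2}\big(\log\tfrac1\varepsilon\big)^{-8J}\le S(\varepsilon)\le C\varepsilon^{-q/2}.$$
*The upper bound is attained with a single tile.*

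*(c) In the problem of (b), replace $g$ by $g-\gamma\|z\|^2$ in each block, for any fixed $\gamma\in(0,1]$. For large $q$, the new feasible set has $\varepsilon$-accurate mosaics of size at most*
$$C\varepsilon^{-C_2\,q\log\log q/\log q},$$
*where $C_2$ is an absolute constant.*

**Proof:** We first normalize an $\varepsilon$-accurate mosaic for $M^m$. Here $m=1$ in (a), and $M=M_q$ in (b). By Lemma 2.1(ii), the convex set $M$ has an interior point $o$. Shrink all tiles towards $(o,\dots,o)$ by a factor $1-C\varepsilon$. They now lie in $M^m$ and cover $\widetilde M^m$, where $\widetilde M\subset M$ is a homothetic copy with $|M\setminus\widetilde M|\le C\varepsilon$.

Intersect the tiles with $W^m$. This increases their numbers of inequalities by at most a constant factor. Put $\delta:=C_0\sqrt\varepsilon$. For a large constant $C_0$, the set $\widetilde M$ contains at least half of the volume of $\Sigma$. The normalized tiles $P\subset K^m$ therefore satisfy
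$$\sum_P\nu^m(P)\ge c,\tag{3.1}$$
where $\nu^m$ is the product measure.

*(a)* Some tile has $\nu(P)\ge c/T$. Apply Proposition 2.5 with $n'=0$ and $\varrho=c/T$.

*(b)* For the upper bound, impose (1.1) in each block only on a grid of mesh $c\sqrt\varepsilon$ in $Y$, together with the box constraints. The resulting polytope contains $M_q^m$. Since $g(x,\cdot)$ has an interior minimum, every point of the polytope satisfies $t\ge\varphi(p,z)-\varepsilon/m$ in each block. So this polytope is $\varepsilon$-accurate.

For the lower bound, note that $2^j>3(8j+7)(104j+4)$ for all $j\ge20$. Taking $j=\lfloor q/8\rfloor$ shows that $8J\le q$. Also $2^J>3qm$. Hence Proposition 2.5 applies to full-dimensional polytopes in $K\times K^{i-1}$ for $1\le i\le m$.

We need the following estimate for convex bodies $A\subset K$:
$$\nu(A)^3\le C|A|.\tag{3.2}$$
Let $H$ be the length of the longest chord of $A$ in the $t$-direction. Let $s$ be the volume of the projection of $A$ along that direction. By (K2), $|A|\ge csH$. Since $\Sigma\subset\{0\le t-\varphi\le\delta^2\}$, we have $\nu(A)\le s$.

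A hyperplane supporting $A-A$ at the point $(0,0,H)$ shows that $A$ lies between the graphs of two affine functions of $(p,z)$ which differ by $H$. Moreover, $\partial^2\varphi/\partial p_1^2\ge4/3$. A function of one variable with this lower bound on its second derivative takes values in a given interval of length $H$ only on a set of measure at most $C\sqrt H$. Integrating over the other coordinates and over $t-\varphi$ gives $\nu(A)\le C\sqrt H$. Hence $\nu(A)^3\le CsH$, which proves (3.2).

Now fix $L\ge1$ and define $\varrho$ by
$$\varrho^{26J+1}=C_3L\delta^q\ell^{8J}.$$
First suppose $\varrho\le1$. If $C_3$ is large, Proposition 2.5 shows that (2.1) fails for every full-dimensional polytope under consideration with at most $L$ inequalities.

We prove by induction on $i\le m$ that every polytope $P\subset K^i$ with at most $L$ inequalities satisfies
$$\nu^i(P)\le C\varrho^{i/4}|P|^{1/4}.\tag{3.3}$$
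For $i=0$ both measures are the unit point mass, and (3.3) is trivial. It is also trivial if $|P|=0$.

Otherwise, regard $P$ as a subset of $K\times K^{i-1}$. Its fibres are again given by at most $L$ inequalities, so
$$\nu^i(P)\le C\varrho^{(i-1)/4}\int\psi^{1/4}\,d\nu.$$
As (2.1) fails, we have $\nu(G)\le\min\{\varrho,\nu(P')\}$. Splitting the integral over $G$ and its complement, we find
$$\int\psi^{1/4}d\nu\le(\psi^*)^{1/4}\big(\nu(G)+\varrho^{1/4}\nu(P')\big)\le C(\varrho\psi^*)^{1/4}\nu(P')^{3/4}.$$
By (3.2) and (K2), the last expression is at most $C(\varrho|P|)^{1/4}$. This proves (3.3).

Since $m/4=26J+1$ and $|P|\le C$, the case $i=m$ gives
$$\nu^m(P)\le CL\delta^q\ell^{8J}.$$
If $\varrho>1$, this inequality holds as well, because $\nu^m(P)\le C$. We apply it to each tile with its own number $L$ of inequalities and sum over the tiles. By (3.1), the size is at least $c\delta^{-q}\ell^{-8J}$, as asserted.

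*(c)* The function $\varphi$ is a maximum of affine functions, hence convex. It is analytic near the box, and its Hessian with respect to $p$ is positive definite. Therefore $\chi:=\varphi+\gamma\|z\|^2$ has a positive definite Hessian, and $\chi<3q$ on the box.

Apply Proposition 2.6 with $d=3q-1$ and accuracy $\varepsilon/m$ to each block. The Cartesian products of the tiles form an $\varepsilon$-accurate mosaic. Its size is at most $C\varepsilon^{-\alpha}$, where
$$\alpha=m\binom{k^2}{k}+\frac{6q}{k}+k.$$
For $k=\lfloor\log q/(2\log\log q)\rfloor$ and large $q$, we have $\binom{k^2}{k}\le(ek)^k\le\sqrt q$. As $m=O(\log q)$, it follows that $\alpha=O(q\log\log q/\log q)$. ∎

### 3.2. Conclusion

For $q\ge160$, the exponent $q/2$ which arises from the subdivision of the index set in [10] cannot be lowered for the class of problems considered there. This remains true for smooth data, fixed index sets and constraints that are affine in $x$, however the tiles are chosen. On the other hand, for large $q$ a small amount of curvature changes our example completely, and mosaics of much smaller exponent exist.

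Our lower bounds concern descriptions of the whole feasible set in the original variables. They do not bound the work needed to minimize one given objective function. We leave open whether the exponent $q/2$ can be forced with only $O(q)$ variables, and whether the logarithmic factor in Theorem 3.1(b) can be removed.
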